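# Federated AUC Maximization for Every Client: Polynomial Sample Overhead and a Sharp Threshold at 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated AUC maximization aims to give each participating hospital a good ranking model in exchange for a small share of the training data. Existing guarantees concern a pooled objective. We ask how many samples are needed to learn one scorer whose AUC is at least $a$ at *each* of $K$ clients, when a class of $2^d$ scorers contains one that is perfect at all of them. For classification accuracy, $\widetilde O(d+K)$ samples suffice. We prove that AUC requires an overhead polynomial in $K$ for every $a>1/2$, even if the learner may output an arbitrary scoring function.

For $d\ge K$, the sample complexity is $\Theta(dK)$ above AUC $3/4$, so collaboration saves only a constant factor. Just below $3/4$ it drops to $\widetilde\Theta(d\sqrt K)$. In general, if $\frac1{r+1}<2a-1<\frac1r$, it lies between $dK^{1/(2r)}$ and $dK^{1/r}$ up to logarithmic factors. The overhead remains polynomial when the clients may choose among any fixed number of models. The upper bound rounds a distribution over rankings to a single scorer. The lower bound uses Gromov's waist inequality.

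## 1 Introduction

Federated learning (FL) lets many organizations train a model that none of them has enough data to train alone. In medical imaging the model is a risk score, the classes are imbalanced, and quality is measured by the area under the ROC curve (AUC). Yuan et al. [1] designed CODASCA for this setting. Under a Polyak–Łojasiewicz condition, it minimizes a square surrogate of the pooled AUC in a number of rounds that, up to logarithms, depends on neither the accuracy nor the number $K$ of clients. Their motivation and their chest X-ray study raise a further question: does the joint model rank well *inside each hospital*?

A good pooled AUC does not ensure this, since most pooled pairs compare patients from different hospitals. For classification accuracy, the per-client question has a good answer. If a class of size $2^d$ contains a classifier that is perfect for all clients, then $\widetilde O(d+K)$ samples in total yield one classifier that is accurate for all of them [6, 7, 8]. Training separately costs about $dK$. The *overhead*, meaning the total sample size divided by $d$, is thus polylogarithmic when $d\ge K$, and collaboration gives a nearly linear speedup.

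To our knowledge, no such result is available for AUC. Hospitals may agree on how to order patients and still draw the line between positive and negative in different places. The classification algorithms end with a majority vote, and a majority of rankings can be cyclic.

**Table 1.** Total sample complexity of reaching a fixed target $a<1$ at every client, for $d\ge K$. Logarithmic factors are omitted. The first row is from [6, 7, 8].

| Output | Target | Lower bound | Upper bound |
|---|---|---|---|
| One classifier | accuracy $a>1/2$ | $d$ | $d$ |
| One scorer | AUC $a>3/4$ | $dK$ | $dK$ |
| One scorer | $0.7237\le a<3/4$ | $d\sqrt K$ | $d\sqrt K$ |
| One scorer | $\frac1{r+1}<2a-1<\frac1r$ | $dK^{1/(2r)}$ | $dK^{1/r}$ |
| $M$ scorers | $\frac1{r+1}<2a-1<\frac1r$ | $dK^{1/(4Mr)}$ | $dK^{1/(Mr)}$ |
| $M$ scorers | $a>1-\frac1{4M^2}$ | $dK^{1/M}$ | $dK^{1/M}$ |
| $M$ features, linear heads | $a>1-\frac1{(M+2)^2}$ | $dK^{1/(4M)}$ | $dK^{1/M}$ |

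This paper shows that no algorithm avoids this obstacle, and measures its cost. The contributions are as follows.

- First, we give a baseline, STACK, that beats random ranking at every client using a constant number of rounds and an arbitrarily small polynomial overhead. It tolerates label noise.
- Second, we propose FedDice, which reaches AUC $\frac12+\frac1{2r}-\epsilon$ at every client with overhead $\widetilde O(K^{1/r}/\epsilon)$. Every AUC below $3/4$ is therefore attainable with overhead $\widetilde O(\sqrt K)$.
- Third, we prove the lower bounds in Table 1. They hold for arbitrary scoring functions, unlimited computation and unlimited communication. With polylogarithmic overhead, the best AUC that one model can guarantee to every client is $\frac12+\Theta\big(\frac{\log\log K}{\log K}\big)$. Reaching any fixed AUC in $(1/2,1)$ then takes $\Theta\big(\frac{\log K}{\log\log K}\big)$ models. Personalization is thus necessary for a nearly linear speedup even when one model is perfect for everybody.

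## 2 Related Work

**Federated AUC Maximization.** Guo et al. [2] and Yuan et al. [1] solve a min-max form of the pooled square surrogate. Later work treats general pairwise losses [3], cyclic participation [4] and personalized models [5]. We study the true AUC of the worst client, so our lower bounds do not conflict with these optimization guarantees.

**Collaborative Learning.** Blum et al. [6] introduced the sampling model that we use. Multi-distribution learning [9, 10, 11] extends it to general losses. Applied to the pairwise loss, it returns a distribution over scorers that is good for each client on average, although every scorer in its support may fail at some client. The closest lower bounds restrict the learner. Zhang et al. [10] obtain overhead $\Omega(K)$ when the output must belong to the class. Haghtalab et al. [12] obtain polynomial overhead when the number of rounds is bounded. Our bounds need neither restriction. The personalized outputs we consider are those of clustered FL [13] and shared-representation FL [14].

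**Intransitivity.** Ailon and Mohri [15] use a cyclic comparator to sort a given test batch, which does not produce a scoring function. Alon et al. [16] show that transitivity has a cost when sorting from noisy counterexamples. Usiskin [17] and Trybuła [18] found the limit $3/4$ for cycles of independent random variables, or *dice*. A single cycle gives nothing below $3/4$, and most of our work concerns that range.

**Techniques.** Our reweighting steps adapt [7, 8, 9, 12]. Hiding a parity behind linearly independent samples is standard and also appears in [12]. Our separation lemma uses the region growing of Leighton and Rao [19] and Seymour [20]. For the related trade-off between girth and colorings of digraphs, see [21]. Our main hard instance combines a version of Tversky's lexicographic semiorder [22] with Gromov's waist inequality [23, 24]. Chase et al. [25] use topology for a different learning problem.

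## 3 Preliminaries and Notations

Let $\mathcal X$ be countable, and let $\mathcal H$ be a known class of at most $2^d$ functions $\mathcal X\to\mathbb R$. A network whose weights occupy $d$ bits is an example. There are $K\ge2$ clients. Client $k$ has a distribution $P_k$ of positives and a distribution $Q_k$ of negatives. A *sample* from client $k$ is a pair $(x^+,x^-)\sim P_k\times Q_k$. The learner chooses adaptively which client to sample and sees the pair. Lower bounds in this model apply to every federated protocol.

**Notations.** A *scorer* $f$ assigns a real number to each input. It need not lie in $\mathcal H$, and it may use noise drawn independently for each input. Define
$$\mathrm{AUC}_k(f)=\Pr[f(x^+)>f(x^-)]+\tfrac12\Pr[f(x^+)=f(x^-)],\qquad G_k(f)=2\,\mathrm{AUC}_k(f)-1.$$
The Gini coefficient $G_k(f)$ is the mean of $\operatorname{sgn}(f(x^+)-f(x^-))$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

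The learner assigns a scorer $f_k$ to each client, subject to one of two *architectures*.

- **$M$ scorers:** at most $M$ of the $f_k$ are distinct. The case $M=1$ is a global model.
- **$M$ features:** $f_k=\langle w_k,\phi(\cdot)\rangle$ for a common, possibly noisy, map $\phi:\mathcal X\to\mathbb R^M$. This includes the first architecture.

**Assumptions.** Except in Section 4, we assume that a perfect common ranking exists.

**Assumption 1.** Some $h_*\in\mathcal H$ has $\mathrm{AUC}_k(h_*)=1$ for every $k$.

Let $N_M(a)$ be the least $N$ with the following property. For every class of size at most $2^d$, some learner with $M$ scorers and at most $N$ samples achieves $\min_k\mathrm{AUC}_k(f_k)\ge a$ with probability at least $2/3$ whenever Assumption 1 holds. Define $N^{\rm lin}_M(a)$ likewise for $M$ features.

**Remark.** One can take $O((d+\log K)/(1-a))$ samples from each client and return any $h\in\mathcal H$ that orders them all correctly. Hence $N_1(a)=O(dK)$ for fixed $a<1$ and $d\ge\log K$.

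## 4 STACK: A Constant-Round Baseline

Our baseline learns a few scorers, most of which are good for any given client, and places their outputs in disjoint intervals. It needs only the following assumption.

**Assumption 2.** For a known $G\in(0,1]$, some $h_*\in\mathcal H$ has $G_k(h_*)\ge G$ for every $k$.

For an integer $j\ge1$, set
$$R=\lceil 6j/G\rceil,\quad g=(3K)^{1/j},\quad n=\lceil 2gR(d+\ln(10R))\rceil,\quad b=\lceil128G^{-2}\ln(20R(n+K))\rceil.$$

**Algorithm 1: STACK$(G,j)$**

1. Set $W_k=1$ for all $k$.
2. For $t=1,\dots,R$:
   - Draw $n$ clients independently with probabilities proportional to $W_k$, and a batch of $b$ samples from each.
   - Choose $h_t\in\mathcal H$ with empirical Gini coefficient at least $7G/8$ on every batch. Choose arbitrarily if there is none.
   - Each client $k$ tests $h_t$ on a fresh batch of size $b$. If the result is below $5G/8$, the client *complains* and $W_k\leftarrow gW_k$.
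3. Return $f(x)=t+1/(1+e^{-h_t(x)})$, where the noise $t$ is uniform on $\{1,\dots,R\}$.

**Theorem 1.** *Under Assumption 2, STACK uses $O(j/G)$ rounds and $\widetilde O(j^2dK^{1/j}/G^4+jK/G^3)$ samples. With probability at least $4/5$, every client has $\mathrm{AUC}_k(f)\ge\frac12+\frac{G^2}{56j}$.*

**Remark.** Stacking wastes most comparisons. Two inputs land in the same interval with probability only $1/R$, and otherwise their order is random.

## 5 FedDice

The guarantee of STACK stays close to $1/2$ even when $G=1$.

> *How high an AUC can one scorer guarantee to every client before the overhead becomes linear in $K$?*

FedDice learns many more scorers than STACK, but combines them so that each client is spread over only $r$ positions. It has two stages, MIX and TREE.

MIX attaches a threshold to every scorer and client. It draws $T$ pilot samples from client $k$ and lets $\theta_k(h)$ be the largest value of $h$ on the pilot negatives. The loss of $h$ on a sample from client $k$ is
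$$\ell_k(h;x^+,x^-)=1-\mathbb I\big[h(x^-)\le\theta_k(h)<h(x^+)\big].$$
Let $e_k(h)$ be its mean given the pilot samples.

**Algorithm 2: MIX$(T)$**

1. Draw the pilot samples. Set $W_k=1$ for all $k$ and $u(h)=1$ for all $h$.
2. For $t=1,\dots,T$, with $w_t$ the distribution proportional to $W$:
   - For $i=1,\dots,d$: let $\pi_{t,i}$ be the distribution proportional to $u$, draw $k\sim w_t$ and a sample from client $k$, and multiply each $u(h)$ by $2^{-\ell_k(h;x^+,x^-)}$.
   - Draw $h_t\sim\frac1d\sum_i\pi_{t,i}$.
   - Each client computes the loss $\hat e_{t,k}$ of $h_t$ on one fresh sample and sets $W_k\leftarrow2^{\hat e_{t,k}}W_k$.
3. Return $h_1,\dots,h_T$ and the thresholds $\theta_{t,k}=\theta_k(h_t)$.

**Lemma 1** (One call of Algorithm 2). *Under Assumption 1, the errors $\bar e_k=\frac1T\sum_te_k(h_t)$ satisfy $\mathbb E\max_k\bar e_k\le8\ln(eK)/T$.*

TREE uses no samples. Say that client $k$ is *above* client $l$ at time $t$ if $(\theta_{t,k},k)>(\theta_{t,l},l)$ lexicographically. Say that an input $x$ is above $l$ at time $t$ if $h_t(x)>\theta_{t,l}$. Let $\rho(k,l)$ and $\rho(x,l)$ be the fractions of times at which these events occur. Put
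$$\omega=\frac1{2\lceil\log_2K\rceil},\qquad D=\lceil8\ln K\rceil.$$

**Algorithm 3: TREE$(\tau)$**

1. Start from a root holding all clients. At each node holding a set $S$ with $|S|\ge2$:
   - Find disjoint $A,B\subseteq S$, each of size at least $|S|/8$, with $\rho(k,l)\ge\omega$ for all $k\in B$ and $l\in A$. Lemma 7 constructs them.
   - Set $\lambda(\cdot)=\min_{l\in A}\rho(\cdot,l)$, and draw $c$ uniformly from $[\omega/3,2\omega/3]$.
   - Give $\{k\in S:\lambda(k)<c+\tau\}$ to the left child and $\{k\in S:\lambda(k)>c-\tau\}$ to the right child.
2. Number the leaves from left to right. Each holds one client, its *owner*.
3. To score $x$, draw $U$ uniformly from $[-\tau/2,\tau/2]$. Descend from the root, going right exactly when $\lambda(x)>c+U$. At leaf $i$ with owner $l$, output $2i+\mathbb I[\rho(x,l)>1/2]$.

A client close to a cut is copied into both children. The next lemma shows that this is rare and that a few copies do limited harm.

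**Lemma 2** (One call of Algorithm 3). *Fix the output of MIX, a client $k$, an integer $r\ge1$ and $0<\tau\le\omega/3$.*

*(a) Client $k$ owns more than $r$ leaves with probability at most $(6eD\tau/\omega)^r$.*

*(b) If it owns at most $r$ leaves, the resulting scorer has $\mathrm{AUC}_k\ge\frac12+\frac1{2r}-2\bar e_k/\tau$.*

FedDice calls MIX once and builds $M$ independent trees. Each client uses the tree in which it owns the fewest leaves.

**Theorem 2.** *Let $M,r\ge1$ be integers and $\epsilon\in(0,1)$. Set $\tau=\frac{\omega}{6eD}(10K)^{-1/(Mr)}$ and $T=\lceil160\ln(eK)/(\epsilon\tau)\rceil$. Under Assumption 1, with probability at least $4/5$, FedDice gives every client AUC at least $\frac12+\frac1{2r}-\epsilon$. Its sample complexity is*
$$O\big((d+K)\,K^{1/(Mr)}\log^3K/\epsilon\big).$$

**Remark.** The noise can be removed when no input has mass above $\epsilon^2/\ln(10K)$ under any $P_k$ or $Q_k$. Draw the noise once for each input and freeze it. The mean of each AUC is unchanged, because $P_k$ and $Q_k$ have disjoint supports. By McDiarmid's inequality, with probability at least $9/10$ no client loses more than $\epsilon$. Theorem 3(v) shows that some such condition is needed.

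## 6 Lower Bounds

Our hard instances contain cyclic ranking demands that can be repaired in many places. The true instance is repaired in one place, and finding that place is expensive.

A *template* is a finite set $V$ with pairs $(p_k,q_k)$ of positive and negative distributions on $V$. We write $u\to v$ for the client whose negatives are concentrated at $u$ and whose positives are concentrated at $v$. The *value* of a template for an architecture is the supremum of $\min_k\mathrm{AUC}_k(f_k)$ over scorers on $V$ with that architecture.

A template is *$(s,\kappa)$-repairable* if there are sets $S_1,\dots,S_s\subseteq V$ and maps $\pi_1,\dots,\pi_s:V\to(-1,1)$ such that:

- each vertex lies in at most $\kappa$ of the sets;
- for all $i$ and $k$, we have $\pi_i(u)<\pi_i(v)$ whenever $u\in\operatorname{supp}q_k\setminus S_i$ and $v\in\operatorname{supp}p_k\setminus S_i$.

**Lemma 3.** *Suppose an $(s,\kappa)$-repairable template with at most $K$ clients has value at most $a-\eta$, where $\eta\in(0,1)$. If $d\ge4\log_2(24s/\eta^2)$, then reaching AUC $a$ with that architecture requires at least $sd/(16\kappa)$ samples under Assumption 1.*

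**Remark.** A directed $K$-cycle is $(K,1)$-repairable. Along some arc the median score does not increase, and that arc has AUC at most $3/4$. This gives the bound $\Omega(dK)$ above $3/4$. To go lower, we force $r$ quantiles to agree at once.

Let $Y$ be the set of points of $[0,\sigma]^\nu$ with at most $m'$ coordinates in $(0,\sigma)$. A coordinate has one of $\sigma+2$ *types*. The values $0$ and $\sigma$ are the two boundary types, and a value $t\in(0,\sigma)$ has the interior type indexed by $\lfloor t\rfloor$. Write $x\prec y$ if, for some $j$,
$$x_i\text{ and }y_i\text{ have the same type for all }i<j,\qquad x_j=0,\qquad y_j=\sigma.$$

**Lemma 4.** *Let $m\ge1$, $m'\ge m$, $\nu\ge m$ and $\sigma\ge2$ be integers with*
$$e^42^{-\nu}+(2/\sigma)^{m'+1}<(3\sqrt m\,\sigma\nu)^{-m}.\tag{1}$$
*For every continuous $F:Y\to\mathbb R^m$ there are $x\prec y$ in $Y$ with $F(x)=F(y)$.*

The main lower bounds follow.

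**Theorem 3.** *Fix $a\in(1/2,1)$ and integers $M,r\ge1$. Let $K$ be sufficiently large and $d\ge5\log_2K$. The following hold with constants depending only on $a,M,r$.*

*(i) If $2a-1>\frac1{r+1}$, then $N_1(a)=\Omega(dK^{1/(2r)}/\log^2K)$ and $N_M(a)=\Omega(dK^{1/(4Mr)}/\log^2K)$.*

*(ii) If $a>(5+\sqrt5)/10\approx0.7236$, then $N_1(a)=\Omega(d\sqrt K)$.*

*(iii) If $a>1-\frac1{4M^2}$, then $N_M(a)=\Omega(dK^{1/M})$.*

*(iv) If $a>1-\frac1{(M+2)^2}$, then $N^{\rm lin}_M(a)=\Omega(dK^{1/(4M)}/\log^2K)$.*

*(v) A learner that must output one noise-free scorer needs $\Omega(dK)$ samples.*

**Corollary 1.** *Fix $C\ge5$, let $d\ge K$ and $K\to\infty$, and allow $d\log^CK$ samples. The best AUC that one scorer can guarantee to every client is $\frac12+\Theta\big(\frac{\log\log K}{\log K}\big)$. For fixed $a\in(1/2,1)$, the number of scorers necessary and sufficient to guarantee AUC $a$ is $\Theta\big(\frac{\log K}{\log\log K}\big)$.*

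**Remark.** For one scorer, Theorems 2 and 3 show that the overhead is $K^{\Theta(2a-1)}$. Its exponent is proportional to the Gini coefficient promised to the worst client.

## 7 Conclusion

We have shown that a global ranking model cannot in general serve every client with a linear speedup, although a global classifier can. The overhead jumps from about $\sqrt K$ to $K$ at AUC $3/4$, and it is polynomial for every target above $1/2$. For one scorer we determine the exponent exactly on $(0.7237,3/4)$ and $(3/4,1)$. On the other intervals in Table 1, a factor of two remains. Our upper bounds are statistical: the server sees the sampled pairs, and MIX enumerates a finite class and uses $O(T)$ rounds. Attaining the bound of Theorem 2 with an efficient local-update method remains open.

## Appendix A. Auxiliary Lemmas

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, and let $B^n$ be the closed Euclidean unit ball.

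**Lemma 5** (Gromov [23]; Theorem 1.1 of [24]). *Let $1\le m\le\nu$. Every continuous map $\mathbb R^\nu\to\mathbb R^m$ has a fiber $\Phi$ with $\gamma_\nu(\Phi+\theta B^\nu)\ge\gamma_m(\theta B^m)$ for all $\theta>0$.*

**Lemma 6** (Rado [26]). *For every probability density on $\mathbb R^M$ there is a point such that each closed halfspace containing it has mass at least $1/(M+1)$.*

## Appendix B. Analysis of STACK

*Proof of Theorem 1.* By Hoeffding's inequality, a batch estimates the Gini coefficient of a fixed scorer within $G/8$, except with probability
$$2e^{-bG^2/128}\le\frac1{10R(n+K)}.$$
With probability at least $9/10$, this accuracy holds for $h_*$ on all training batches and for each $h_t$ on its test batches. In particular, a valid $h_t$ always exists.

Call $h$ *bad* at iteration $t$ if the clients with $G_k(h)<3G/4$ carry more than a $1/(gR)$ fraction of the weight. Each training batch independently rejects a bad $h$ with probability at least $1/(2gR)$. The probability that a bad scorer ever survives is thus at most $R2^de^{-n/(2gR)}\le1/10$.

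Suppose neither failure occurs. A complaint implies $G_k(h_t)<3G/4$, so each iteration multiplies the total weight by at most $1+1/R$. The final weight is at most $eK<g^j$. Hence each client complains fewer than $j$ times. When it does not complain, $G_k(h_t)\ge G/2$.

Comparisons between different intervals contribute zero to $G_k(f)$, by symmetry. Using $6j/G\le R\le7j/G$, we obtain
$$G_k(f)=\frac1{R^2}\sum_tG_k(h_t)\ge\frac{(R-j)G/2-j}{R^2}\ge\frac G{4R}\ge\frac{G^2}{28j}.$$
The algorithm uses $R(n+K)b$ samples in $2R$ rounds. ∎

## Appendix C. Analysis of FedDice

### C.1 A Separation Lemma

**Lemma 7.** *Every set $S$ of $n\ge2$ clients contains disjoint sets $A,B$, each of size at least $n/8$, with $\rho(k,l)\ge\omega$ for all $k\in B$ and $l\in A$.*

*Proof.* Draw an arc from $k$ to $l\ne k$ if $\rho(k,l)<\omega$, and let $n_0=\lceil\log_2K\rceil$. A closed walk of positive length descends at least once in each of the $T$ orders. Its $\rho$-values therefore sum to at least $1$, so it has more than $2n_0$ arcs.

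Maintain a partition $S=A'\cup B'\cup J\cup R$, starting from $R=S$. The invariants are that no arc goes from $B'$ to $R$, no arc goes from $R$ to $A'$, and $|J|\le|A'|+|B'|$. While $|A'|,|B'|<n/8$, we have $|R|>n/2$ and perform the following step.

Pick $v\in R$. In the graph induced on $R$, the out-ball and in-ball of radius $n_0$ around $v$ meet only in $v$. One of them thus has at most $(|R|+1)/2$ elements. Let $C_0\subseteq\dots\subseteq C_{n_0}$ be the balls in that direction. Some $i<n_0$ has $|C_{i+1}|\le2|C_i|$, since otherwise $|C_{n_0}|>2^{n_0}\ge n$. Move $C_i$ to $B'$ if these are out-balls, and to $A'$ otherwise. Move $C_{i+1}\setminus C_i$ to $J$.

This preserves the invariants and leaves at least $(|R|-1)/2\ge(n-1)/4\ge n/8$ elements in $R$. At termination, either $(A',R)$ or $(R,B')$ is the required pair $(A,B)$. ∎

### C.2 Proof of Lemma 1

By Assumption 1, $e_k(h_*)=Q_k(h_*>\theta_k(h_*))$. The threshold is the maximum of $T$ independent draws, so $\Pr[e_k(h_*)>y]\le(1-y)^T$. Hence
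$$\mathbb E\max_ke_k(h_*)\le\int_0^\infty\min(1,Ke^{-Ty})\,dy=\frac{\ln(eK)}T.$$
The total loss $L_*$ of $h_*$ over the $dT$ inner steps therefore has mean at most $d\ln(eK)$.

Let $\ell_{t,i}$ be the loss at inner step $(t,i)$, averaged over $h\sim\pi_{t,i}$. That step multiplies $\sum_hu(h)$ by $1-\ell_{t,i}/2$. Thus $2^{-L_*}\le2^d\exp(-\frac12\sum\ell_{t,i})$, which gives $\sum\ell_{t,i}\le2(d+L_*)$. By the choice of $h_t$, we have $\mathbb E\langle w_t,\hat e_t\rangle=\frac1d\sum_i\mathbb E\ell_{t,i}$. It follows that
$$\mathbb E\sum_t\langle w_t,\hat e_t\rangle\le2+2\ln(eK).\tag{2}$$
Iteration $t$ multiplies $\sum_kW_k$ by $1+\langle w_t,\hat e_t\rangle$, so
$$\ln2\cdot\max_k\sum_t\hat e_{t,k}\le\ln K+\sum_t\langle w_t,\hat e_t\rangle.\tag{3}$$

Given the past and $h_t$, the mean of $2^{-\hat e_{t,k}}$ is $1-e_k(h_t)/2$. Therefore
$$Z_k=\exp(T\bar e_k/2)\,2^{-\sum_t\hat e_{t,k}}$$
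has mean at most $1$. Jensen's inequality gives $\mathbb E\ln\max_kZ_k\le\ln K$. Combining this with (2) and (3),
$$\tfrac T2\,\mathbb E\max_k\bar e_k\le2\ln K+2+2\ln(eK)=4\ln(eK).\qquad∎$$

### C.3 Proof of Lemma 2

At each node, $\lambda=0$ on $A$ and $\lambda\ge\omega$ on $B$. So the left child contains $A$ and misses $B$, and the right child does the opposite. Both children are nonempty and have size at most $7|S|/8$. Every path therefore has at most $D$ internal nodes.

**(a)** A client at a node is passed to at least one child. It is copied into both exactly when $|\lambda(k)-c|<\tau$. Given the construction so far, this has probability at most $p=6\tau/\omega$.

The number of leaves owned by $k$ is one plus the number of copyings. List the internal nodes holding $k$ in order of construction. Up to and including the $r$-th copying, they lie on at most $r$ paths from the root. That copying must thus occur among the first $rD$ listed nodes. Its probability is at most $\binom{rD}rp^r\le(eDp)^r$.

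**(b)** Fix a sample $(x^+,x^-)$ from client $k$, and let $\delta=\frac1T\sum_t\ell_k(h_t;x^+,x^-)$. Since $\mathbb E\delta=\bar e_k$, it suffices to show that, for independent noises $U$ and $U'$,
$$\Pr[f(x^+;U)>f(x^-;U')]\ge\frac12+\frac1{2r}-\frac{2\delta}\tau.\tag{4}$$
This is trivial if $\delta\ge\tau/2$, so assume $\delta<\tau/2$.

Consider a time with zero loss. If $k$ is above $l$, then so is $x^+$. If $x^-$ is above $l$, then so is $k$. Hence at every node
$$\lambda(x^+)\ge\lambda(k)-\delta,\qquad\lambda(x^-)\le\lambda(k)+\delta.\tag{5}$$
We also have $\rho(x^+,k)\ge1-\delta>1/2$ and $\rho(x^-,k)\le\delta<1/2$.

For $|u|<\tau$, route client $k$ itself by going right exactly when $\lambda(k)>c+u$. This path stays in nodes holding $k$, so it ends at a leaf $i(u)$ owned by $k$.

By (5), the input $x^+$ with noise $U$ either follows the path for $u=U+\delta$ or leaves it to the right. Likewise, $x^-$ with noise $U'$ either follows the path for $u=U'-\delta$ or leaves it to the left. Therefore
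$$f(x^+;U)\ge2i(U+\delta)+1,\qquad f(x^-;U')\le2i(U'-\delta).$$
Shifting either noise by $\delta$ changes its law by $\delta/\tau$ in total variation. The left side of (4) is thus at least $\Pr[i(U)\ge i(U')]-2\delta/\tau$. Finally, $i(U)$ takes at most $r$ values, so
$$\Pr[i(U)\ge i(U')]=\frac12+\frac12\sum_j\Pr[i(U)=j]^2\ge\frac12+\frac1{2r}.\qquad∎$$

### C.4 Main Proof of Theorem 2

By Lemma 1 and Markov's inequality, $\max_k\bar e_k\le\epsilon\tau/2$ with probability at least $9/10$. By Lemma 2(a), a given client owns more than $r$ leaves in all $M$ trees with probability at most $1/(10K)$. A union bound and Lemma 2(b) give the AUC guarantee. The number of samples is $T(d+2K)$, and $T=O(K^{1/(Mr)}\log^3K/\epsilon)$. ∎

## Appendix D. Proof of Lemma 3

Repeat clients if necessary so that there are $K$. Let $n=d-\lceil\log_2s\rceil\ge d/2$.

**Instances.** An input is a vertex $v\in V$, together with a tag $(z,\beta)\in\mathbb F_2^n\times\mathbb F_2$ if $v\in\bigcup_iS_i$. In the *null instance*, vertices are drawn from $p_k$ or $q_k$ and tags are uniform. For $i\le s$ and $w\in\mathbb F_2^n$, define
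$$\xi_{i,w}(x)=\mathbb I[v\in S_i]\,(-1)^{\langle w,z\rangle+\beta}.$$
In *instance $(i,w)$*, positives have density $1+\xi_{i,w}$ and negatives have density $1-\xi_{i,w}$ with respect to their null laws.

Let $h_{i,w}(x)$ equal $\xi_{i,w}(x)$ if $v\in S_i$, and $\pi_i(v)$ otherwise. On $S_i$ it gives positives the top score $1$ and negatives the bottom score $-1$. It orders all other pairs correctly by repairability. Thus Assumption 1 holds for the class $\{h_{i,w}\}$, which has size at most $s2^n\le2^d$.

Draw $(i,w)$ uniformly, and consider a learner that takes $N$ samples, hence $2N$ inputs. Include its internal randomness in the transcript. Let $\Pr_0$ and $\mathbb E_0$ refer to the null instance.

**The transcript reveals little.** Let $E_i$ be the event that at most $n/2$ observed inputs have $v\in S_i$ and that their vectors $z$ are linearly independent. Each vertex lies in at most $\kappa$ sets. By Markov's inequality, the first condition fails with null probability at most $4N\kappa/(sn)$ on average over $i$. The first $\lfloor n/2\rfloor$ such vectors are dependent with null probability at most $2^{-n/2}$. Hence
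$$\frac1s\sum_i\Pr\nolimits_0[E_i^c]\le\frac{4N\kappa}{sn}+2^{-n/2}.\tag{6}$$

Suppose $E_i$ holds with $t$ such inputs. Their labels impose $t$ independent linear equations on $w$. The likelihood ratio $\Lambda_{i,w}$ of the transcript equals $2^t$ for the $2^{n-t}$ solutions and is zero otherwise. So on $E_i$ it has average $1$ over $w$ and is at most $2^{n/2}$. In particular, averaged over $w$, the event $E_i$ has its null probability.

**Few values of $w$ make the output succeed.** Fix a transcript. Treating uniform tags as noise turns the output into scorers on $V$ with the same architecture. Some client $k$ therefore has null AUC at most $a-\eta$.

Let $\Psi(x^+,x^-)\in[0,1]$ be the probability that $f_k$ orders the pair correctly, with ties counted as half. Passing from the null instance to instance $(i,w)$ changes its AUC by $\mathbb E_0[\Psi\,\Xi_w]$, where
$$\Xi_w=\xi_{i,w}(x^+)-\xi_{i,w}(x^-)-\xi_{i,w}(x^+)\xi_{i,w}(x^-).$$
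Under the null laws, the functions $\xi_{i,w}$ have mean zero and are orthogonal for distinct $w$. Since $x^+$ and $x^-$ are independent, the $\Xi_w$ are orthogonal and $\mathbb E_0\Xi_w^2\le3$. Bessel's inequality gives
$$\sum_w\big(\mathbb E_0[\Psi\,\Xi_w]\big)^2\le3.$$
For each $i$, the output thus succeeds for at most $3/\eta^2$ values of $w$.

**Conclusion.** The probability that $E_i$ holds and the learner succeeds is at most $2^{-n}\cdot2^{n/2}\cdot3/\eta^2$. Adding (6), the success probability is at most
$$\frac{4N\kappa}{sn}+\frac{4\cdot2^{-n/2}}{\eta^2}\le\frac{4N\kappa}{sn}+\frac16.$$
For this to reach $2/3$, we need $N\ge sn/(8\kappa)\ge sd/(16\kappa)$. ∎

## Appendix E. Proof of Lemma 4

Extend $F$ continuously to the cube by Tietze's theorem. Let $\theta=1/(\sigma\nu)$, and define $g:\mathbb R^\nu\to[0,\sigma]^\nu$ by
$$g(t)_i=\sigma\min\{1,\max\{0,t_i/\theta\}\}.$$
The ball $\theta B^m$ contains $[-\theta/\sqrt m,\theta/\sqrt m]^m$, and the Gaussian density exceeds $1/6$ on $[-1,1]$. Lemma 5 therefore gives a fiber $\Phi$ of $F\circ g$ with
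$$\gamma_\nu(\Phi+\theta B^\nu)\ge(3\sqrt m\,\sigma\nu)^{-m}.\tag{7}$$

Consider a point within distance $\theta$ of $t$. Its $i$-th coordinate lies in $(-\infty,\theta]$ if $g(t)_i=0$, in $[0,\infty)$ if $g(t)_i=\sigma$, and in $[-\theta,2\theta]$ otherwise. The first two intervals have Gaussian measure at most $(1+\theta)/2$. The third has measure at most $3\theta/2$.

If $g(t)\notin Y$, then at least $m'+1$ of its coordinates are interior. The $\theta$-neighborhood of all such $t$ has measure at most
$$\binom\nu{m'+1}(3\theta/2)^{m'+1}\le(2/\sigma)^{m'+1}.\tag{8}$$

Suppose that $g(\Phi)\cap Y$ contains no pair $x\prec y$. Arrange the type sequences of its points in a prefix tree. Each node has at most $\sigma$ children of interior type. It has at most one child of boundary type, because two would give a pair $x\prec y$.

Each leaf determines a product of the intervals above. These products cover the $\theta$-neighborhood of $\Phi\cap g^{-1}(Y)$. Summing their measures level by level gives at most
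$$\Big(\frac{1+\theta}2+\frac{3\sigma\theta}2\Big)^\nu\le\Big(\frac12+\frac2\nu\Big)^\nu\le e^42^{-\nu}.\tag{9}$$
Together, (7), (8) and (9) contradict (1). So $g(\Phi)\cap Y$ contains a pair $x\prec y$, and $F$ is constant on this set. ∎

## Appendix F. Proof of Theorem 3

Adding independent Gaussian noise to the scores or features changes each AUC by an amount that vanishes with the variance. Each template has finitely many clients. When bounding its value, we may therefore assume that the scores or features at every vertex have positive densities.

### F.1 Cycles: Parts (ii), (iii) and (v)

Let $V$ consist of the strings over $\mathbb Z_s$ of lengths $1,\dots,M$. For $i\in\mathbb Z_s$, let $S_i$ contain the strings ending in $i$. Let $\pi_i$ represent the lexicographic order with digit order $i<i+1<\dots<i-1$, in which a prefix precedes its extensions.

**Part (iii).** For each $k\in\mathbb Z_s^M$, create a client. Its negatives are uniform on the $M$ prefixes $(k_1,\dots,k_j)$. Its positives are uniform on the $M$ strings $(k_1,\dots,k_{j-1},k_j+1)$. A positive string outside $S_i$ follows every prefix of $k$ in the order $\pi_i$. The template is thus $(s,1)$-repairable and has $s^M$ clients.

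Given $M$ scorers, choose $k_1,\dots,k_M$ in turn. Medians cannot increase all the way around a cycle. So we can choose $k_j$ such that scorer $j$ has no larger median at $(k_1,\dots,k_j+1)$ than at $(k_1,\dots,k_j)$. Client $k$ draws this pair of vertices with probability $1/M^2$, and scorer $j$ then errs with probability at least $1/4$. The value is at most $1-1/(4M^2)$. Apply Lemma 3 with $s=\lfloor K^{1/M}\rfloor$.

**Part (ii).** Use the strings of lengths one and two, with the $3s^2$ clients
$$(i)\to(i,l),\qquad(i,l)\to(i,l+1),\qquad(i,l)\to(i+1).$$
The same sets and orders show that this template is $(s,1)$-repairable.

Put $\ell=(5-\sqrt5)/10$, so that $\ell^2+(1-2\ell)^2=\ell$. Suppose that one scorer errs with probability less than $\ell$ on every arc. Let $F_v$ be the distribution function of its score at $v$. For $y'\le y$, the error on $u\to v$ is at least
$$F_v(y')(1-F_u(y'))+(F_v(y)-F_v(y'))(1-F_u(y)).\tag{10}$$

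Choose $i$ such that the median at $(i+1)$ is at most the median $y$ at $(i)$. Apply (10) with $y'=y$ to the arcs $(i)\to(i,l)$ and $(i,l)\to(i+1)$. This gives
$$1-2\ell<F_{(i,l)}(y)<2\ell\quad\text{for all }l.$$
The cycle on the vertices $(i,l)$ has an arc $u\to v$ along which the $\ell$-quantile does not increase. Let $y'$ be that quantile at $v$. Then $F_v(y')=\ell$ and $F_u(y')\le\ell$. Also $y'<y$, since $\ell<1-2\ell$. By (10), the error on this arc is at least
$$\ell(1-\ell)+(1-3\ell)(1-2\ell)=\ell^2+(1-2\ell)^2=\ell,$$
a contradiction. The value is at most $1-\ell$. Apply Lemma 3 with $s=\lfloor\sqrt{K/3}\rfloor$.

**Part (v).** Take the directed cycle on $\mathbb Z_{2s}$, with $s=\lfloor K/2\rfloor$ and $S_i=\{2i-1\}$. In Appendix D, the even vertices carry no tags. A noise-free scorer therefore assigns them constants $c_{2i}$. Some $i$ has $c_{2i+2}\le c_{2i}$, and the null AUCs of $2i\to2i+1$ and $2i+1\to2i+2$ then sum to at most $1$. Every output thus has a client with null AUC at most $1/2$. This is the only property of the value used in Appendix D, so that proof applies with $\eta=a-1/2$.

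### F.2 The Cube: Parts (i) and (iv)

Take parameters satisfying (1). Let $V$ consist of the strings of length at most $\nu$ over $\{0,\dots,\sigma\}$ that have at most $m'$ entries outside $\{0,\sigma\}$. For $c=1,\dots,\sigma-1$, set
$$S_c=\{v:\ v_i=c\text{ for some }i\},\qquad\pi_c(v)=\sum_i3^{-i}\operatorname{sgn}(v_i-c).$$
Each string lies in at most $m'$ of these sets.

For $x\in Y$, round each coordinate independently to its floor or ceiling, preserving its mean. Call the resulting distribution $\mu_x$. It is supported on $V$ and depends continuously on $x$.

**The hub template.** Take any $x\in Y$, any $j$ with $x_j\in\{0,\sigma\}$ and any $u\in\operatorname{supp}\mu_x$. Let $z=(\lfloor x_1\rfloor,\dots,\lfloor x_{j-1}\rfloor)$. Include the client $u\to z$ if $x_j=0$, and the client $z\to u$ if $x_j=\sigma$.

There are at most $2^\nu(\nu\sigma)^{m'}$ type sequences. Each allows at most $\nu$ choices of $j$ and $2^{m'}$ choices of $u$. The template therefore has at most $\nu2^\nu(2\nu\sigma)^{m'}$ clients.

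**The pair template.** Given $\eta>0$, let $L=\lceil2m'/\eta\rceil$. Let $\bar x$ be $x$ with each coordinate rounded down to a multiple of $1/L$. For each $x\prec y$, include a client with negatives $\mu_{\bar x}$ and positives $\mu_{\bar y}$. There are at most $4^\nu(\nu\sigma L)^{2m'}$ such clients.

We have $\operatorname{supp}\mu_{\bar x}\subseteq\operatorname{supp}\mu_x$, and the two laws are within $m'/L$ in total variation. Replacing $(x,y)$ by $(\bar x,\bar y)$ thus changes any AUC by at most $\eta$.

**Repairability.** In either template, the negative and positive strings of a client differ by at most $1$ in each coordinate before $j$. If neither lies in $S_c$, their signs $\operatorname{sgn}(\cdot-c)$ agree in those coordinates. The $j$-th term of $\pi_c$ is larger for the positive string, where a missing term counts as zero. Since $3^{-j}>\sum_{i>j}3^{-i}$, this term decides the comparison. Both templates are $(\sigma-1,m')$-repairable.

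**Value for one scorer.** Let $m=r$ and use the hub template. Let $F_x$ be the distribution function of the score of a vertex drawn from $\mu_x$. It is strictly increasing, and jointly continuous in $x$ and its argument. Its quantiles at levels $\frac1{r+1},\dots,\frac r{r+1}$ are therefore continuous in $x$.

Lemma 4 gives $x\prec y$ with the same $r$ quantiles, so $\|F_x-F_y\|_\infty\le1/(r+1)$. Let $j$ witness $x\prec y$, and let $Z$ be the score at the common string $z=(\lfloor x_i\rfloor)_{i<j}$. Suppose all clients have AUC at least $a'$. Averaging over $\mu_x$ and $\mu_y$ gives
$$2a'\le\mathbb EF_x(Z)+\mathbb E[1-F_y(Z)]\le1+\frac1{r+1}.$$
The value is at most $\frac12+\frac1{2(r+1)}$.

**Value for $M$ scorers.** Let $m\ge Mr$ and use the pair template. Apply Lemma 4 to the $r$ quantiles of all $M$ scorers, padded with zeros if necessary. For the resulting pair $x\prec y$, each scorer has $r+1$ intervals of mass $1/(r+1)$ under both $\mu_x$ and $\mu_y$. A correct comparison requires the positive to fall in the same interval as the negative or a higher one. The value is therefore at most
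$$\frac12+\frac1{2(r+1)}+\eta.\tag{11}$$

**Value for $M$ features.** Let $m=M$ and use the pair template. Let $\phi_x$ be the feature vector of a vertex drawn from $\mu_x$, and define
$$\Delta_x(z)=\min_{\|w\|=1}\Pr[\langle w,\phi_x-z\rangle\ge0].$$
This function is jointly continuous and tends to zero as $\|z\|\to\infty$, uniformly in $x$. Its superlevel sets in $z$ are intersections of halfspaces, hence convex. By Lemma 6, its maximum over $z$ is at least $1/(M+1)$.

Let $F(x)$ be the barycenter of the measure $(\Delta_x(z)-\frac1{M+2})_+\,dz$. Then $F$ is continuous and $\Delta_x(F(x))\ge1/(M+2)$. Lemma 4 gives $x\prec y$ with $F(x)=F(y)=z$. For every head $w\ne0$,
$$\Pr\big[\langle w,\phi_y\rangle<\langle w,z\rangle<\langle w,\phi_x\rangle\big]\ge(M+2)^{-2}.$$
The head $w=0$ has AUC $1/2$. The value is thus at most $1-(M+2)^{-2}+\eta$.

**Parameters.** In these three cases take $m=r$, $m=Mr$ and $m=M$, respectively. Fix $\eta$ small enough that the value is at most $a-\eta$. Set
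$$m'=m,\qquad\nu=\lceil m\log_2\sigma+2m\log_2\log_2\sigma\rceil.$$
The left side of (1) is $O(\sigma^{-m}\log^{-2m}\sigma)$ and the right side is $\Theta(\sigma^{-m}\log^{-m}\sigma)$. So (1) holds for large $\sigma$.

The hub template has $O(\sigma^{2m}\log^{3m+1}\sigma)$ clients, which allows $\sigma=\Theta(K^{1/(2m)}/\log^2K)$. The pair template has $O(\sigma^{4m}\log^{6m}\sigma)$ clients, which allows $\sigma=\Theta(K^{1/(4m)}/\log^2K)$. Lemma 3 gives $\Omega(\sigma d)$ in each case.

In every part of the theorem, $s\le K$ and $\eta$ is constant. The condition on $d$ in Lemma 3 therefore holds for large $K$. ∎

## Appendix G. Proof of Corollary 1

For the upper bounds, let $m_0=\lceil\log K/\log\log K\rceil$, so that $K^{1/m_0}\le\log K$. Apply Theorem 2 with $(M,r,\epsilon)=(1,m_0,\frac1{4m_0})$ or $(m_0,1,1-a)$. Both choices use $o(d\log^5K)$ samples.

For the lower bounds, use the pair template with
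$$\sigma=\lceil\log^{C+2}K\rceil,\quad m=\Big\lfloor\frac{\log K}{19\log\sigma}\Big\rfloor,\quad m'=2m,\quad\nu=\lceil3m\log_2\sigma\rceil,\quad\eta=\frac1{\log K}.$$
For large $K$ we have $3\sqrt m\,\nu\le\sigma/4$ and $L\le\sigma$. The right side of (1) is then at least $(2/\sigma)^{2m}$. The left side is at most $e^4\sigma^{-3m}+(2/\sigma)^{2m+1}$, which is smaller. The number of clients is at most $4\sigma^{6m}\sigma^{12m}\le\sigma^{19m}\le K$.

By (11) and Lemma 3, whenever $Mr\le m$, reaching AUC $\frac12+\frac1{2(r+1)}+2\eta$ requires at least
$$\frac{(\sigma-1)d}{32m}>d\log^CK$$
samples. Here $m=\Theta(\log K/\log\log K)$. Taking $M=1$ and $r=m$ proves the first claim. Taking a fixed $r$ with $\frac1{r+1}<2a-1$ proves the second. ∎
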